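\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Local search for the Gromov-Wasserstein problem freezes on nearly round point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves a gap between local and global solutions of the Gromov-Wasserstein problem with squared Euclidean distances. The data are two independent samples of $n$ points from a disc or a ball ($d=2,3$). Their density is smooth, positive and rotation invariant, up to a smooth pattern of contrast $\delta\le n^{-1/d}\log n$ that leaves the mean and covariance unchanged. We show that the unregularized Frank-Wolfe method freezes: started from a random orientation, with high probability it never turns by more than $n^{-1/d+\epsilon}$. This holds for $\delta\le n^{-5/12-\epsilon}$ in the ball and for $n\delta^2=o(\log n)$ in the disc. In contrast, the global optimum recovers the orientation of the pattern, and its handedness if it is chiral, once $\delta\sqrt n\to\infty$. No method can do so when $\delta\sqrt n\to0$. In the frozen regime, polynomially many random restarts are needed to reach the optimum. In the disc, restarts from random orientations must number at least $n^{1/2-o(1)}$.
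\end{abstract}

\section{Introduction}

The Gromov-Wasserstein problem \cite{memoli,peyre} matches two point clouds without knowing their relative orientation. It is usually attacked by local search, where one linearizes the objective, solves an optimal transport problem, and repeats \cite{peyre,vayer}. Ryner, Kronqvist and Karlsson \cite{rkk} argued that this is unreliable for nearly symmetric objects, such as virus particles, and gave a global method for low dimensions. In their experiments on uniform samples from a disc, local search needed on average $64$ initializations for $n=100$ and over $300$ for $n=300$. They also found that global solutions classified virus particles better than local ones.

These observations raise a basic question. On typical data, how much does the global optimum know that local search does not find? Recent work gives convergence rates for global methods \cite{soubrier} and worst-case hardness \cite{breitung}. Statistical work concerns the optimal value \cite{zhang,rioux}, or Procrustes alignment when one cloud is a noisy copy of the other \cite{even}. We know of no earlier lower bound for local search on independent samples.

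We study such samples from a smooth, positive, rotation invariant density on a disc or ball, modulated by a fixed smooth pattern of contrast $\delta\le n^{-1/d}\log n$. The pattern does not affect the first two moments, so principal axes are of no help. Local search means the unregularized Frank-Wolfe method. Our results are the following.

\begin{itemize}
\item Local search freezes (Theorem~\ref{thm:freeze}). With high probability, all iterates stay within $n^{-1/d+\epsilon}$ of a random starting orientation, if $d=3$ and $\delta\le n^{-5/12-\epsilon}$, or $d=2$ and $n\delta^2=o(\log n)$. For a start from a random permutation the radius is $n^{-1/4+\epsilon}$, and $5/12$ becomes $7/16$.

\item Restarts are costly (Theorem~\ref{thm:restarts}). In the frozen regime, polynomially many are needed to reach the optimum. For random orientations in the disc the number is at least $n^{1/2-o(1)}$. This includes the uniform disc used as a benchmark in \cite{rkk}.

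\item The global optimum is not misled (Theorem~\ref{thm:global}). It finds the orientation, up to the symmetries of the pattern, with an error of order $1/(\delta\sqrt n)$. Thus for a chiral pattern in the ball with $n^{-1/2}\ll\delta\le n^{-5/12-\epsilon}$, it identifies the handedness with probability tending to one. A local search from a random orientation does so with probability tending to $1/2$.
\end{itemize}

The obstruction is sampling noise. As a function of the orientation, the objective contains the electrostatic interaction of the two samples. This function is rough at all scales above the distance between neighbouring points, and it traps descent much as valleys trap Sinai's random walk \cite{sinai}.

The electrostatic approximation of matching costs was proposed in \cite{clps}, justified at leading order in \cite{ast}, and developed into a regularity theory in \cite{gho}. The closest result to the one we need is that of Feng and Mordant \cite{feng}, who determine the fluctuations of the cost between one sample and the uniform measure on a torus. We need two samples, a boundary, a curved cost, uniformity over rotations, and an error below the height of the smallest barriers. Proposition~\ref{prop:linear} supplies this. It uses linearization through variance bounds, as in \cite{dbl}, together with a subsampling argument.

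Section~\ref{sec:problem} describes the problem and the data. Section~\ref{sec:landscape} computes the objective as a function of the orientation, and Section~\ref{sec:barriers} finds barriers in it. The three theorems are proved in Section~\ref{sec:main}.

\section{The Gromov-Wasserstein problem and local search}\label{sec:problem}

Let $X=(x_i)_{i\le n}$ and $Y=(y_i)_{i\le n}$ be clouds in $\mR^d$, with empirical measures $\mu_X,\mu_Y$, means $\bar x,\bar y$ and covariances $\Sigma_X,\Sigma_Y$. Primes denote centered points, as in $x_i'=x_i-\bar x$. The problem is to minimize
\[
J(\sigma)=\frac1{n^2}\sum_{i,j}\big(|x_i-x_j|^2-|y_{\sigma i}-y_{\sigma j}|^2\big)^2
\]
over permutations $\sigma$. Put $A(\sigma)=\frac1n\sum_i x_i'(y_{\sigma i}')^T$. Any $d\times d$ matrix can be written $A=PR$ with $P\succeq0$ and $R\in O(d)$, and we call $R$ its \emph{pose}. The pose of $A(\sigma)$ minimizes $\sum_i|x_i'-Ry_{\sigma i}'|^2$, so it is the orientation reported by $\sigma$. Matrix norms are Frobenius norms. Define
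\[
\gamma_P(x,y)=2(|x|^2-|y|^2)^2+8(x-y)^TP(x-y),\qquad \bar P(R)=\tfrac12(\Sigma_X+R\Sigma_YR^T).
\]
The next identity is a form of the low rank structure in \cite{rkk,zhang}.

\begin{prop}\label{prop:identity}
For every $\sigma$ and $A=PR$,
\begin{align}
J(\sigma)+8\|A-A(\sigma)\|^2={}&\frac1n\sum_i\gamma_P(x_i',Ry_{\sigma i}')+8\|P-\bar P(R)\|^2\nonumber\\
&+2\|\Sigma_X-R\Sigma_YR^T\|^2+2(\tr\Sigma_X-\tr\Sigma_Y)^2.\label{eq:identity}
\end{align}
\end{prop}

\begin{proof}
Expanding the square and using the centering gives
\begin{align*}
J(\sigma)={}&\frac2n\sum_i(|x_i'|^2-|y_{\sigma i}'|^2)^2+2(\tr\Sigma_X-\tr\Sigma_Y)^2\\
&+4\|\Sigma_X\|^2+4\|\Sigma_Y\|^2-8\|A(\sigma)\|^2 .
\end{align*}
With $z_i=x_i'-Ry_{\sigma i}'$ we have
\begin{equation}\label{eq:sym}
A(\sigma)R^T+RA(\sigma)^T=2\bar P(R)-\frac1n\sum_iz_iz_i^T .
\end{equation}
Use this to evaluate $\langle A,A(\sigma)\rangle=\langle P,A(\sigma)R^T\rangle$, and complete the square in $P$.
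\end{proof}

Let $\Phi(A)$ be the minimum of \eqref{eq:identity} over $\sigma$, so that $\min\Phi=\min J$. \emph{Local search} is the iteration
\begin{equation}\label{eq:search}
A_k=P_kR_k,\qquad \sigma_{k+1}\in\arg\min_\sigma\sum_i\gamma_{P_k}(x_i',R_ky_{\sigma i}'),\qquad A_{k+1}=A(\sigma_{k+1}),
\end{equation}
with ties broken arbitrarily. It is the Frank-Wolfe method on doubly stochastic matrices. The objective is concave there \cite{rkk}, so the full step is always optimal. We have
\begin{equation}\label{eq:descent}
\Phi(A_{k+1})\le J(\sigma_{k+1})=\Phi(A_k)-8\|A_k-A_{k+1}\|^2,
\end{equation}
so every run ends at a fixed point. We consider two starts, each drawn independently of the data. A \emph{rotation start} is $A_0=sR_0$, with $R_0$ Haar distributed on $O(d)$ and $s$ as below. A \emph{permutation start} is $A_0=A(\sigma_0)$, with $\sigma_0$ uniform.

\subsection{Nearly round point clouds}

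Let $d\in\{2,3\}$ and let $\Omega$ be the closed unit ball. Let $\mu$ be a rotation invariant probability measure on $\Omega$ with a smooth positive density, and write its covariance as $sI$. Fix $f\in C^\infty(\Omega)$ orthogonal in $L^2(\mu)$ to all polynomials of degree at most two. Throughout,
\[
\mu_\delta=(1+\delta f)\mu,\qquad 0\le\delta=\delta_n\le n^{-1/d}\log n .
\]
The $2n$ points $x_i$ and $R_*y_i$ are independent with law $\mu_\delta$, where $R_*\in O(d)$ is unknown. Write $f_R=f\circ R^{-1}$ and $\Sym(f)=\{R:f_R=f\}$. The pattern is \emph{chiral} if $\Sym(f)\subset SO(d)$. For example, any smooth $f$ that is invariant under the icosahedral rotations and has mean zero on each sphere is allowed. By equivariance we take $R_*=I$ in all proofs.

For $n\ge3$ the differences $J(\sigma)-J(\sigma')$, $\sigma\neq\sigma'$, are nonzero polynomials in the points. Hence the optimum $\hat\sigma$ is almost surely unique, and we denote its pose by $\hat R$. Let $\dist(R,R')$ be the angle of the rotation $R^{-1}R'$, or $\pi$ if the determinants differ. Two scales recur:
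\[
r=n^{-1/d},\qquad \eta=\sqrt n\,r^2 .
\]
Thus $\eta=r$ for $d=2$ and $\eta=\sqrt r$ for $d=3$.

We always take $n$ large, and constants $c,C>0$ do not depend on $n$. An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$. We write $V\prec a$, or $V=O_\prec(a)$, if $|V|\le n^\epsilon a$ with overwhelming probability for every $\epsilon>0$. All quantities below are polynomially bounded, so such bounds survive conditional expectation. By a union bound over a net, they also hold simultaneously over a bounded finite dimensional parameter on which the dependence is $n^{O(1)}$-Lipschitz. Standard inequalities are quoted by name; see \cite{blm,lt}.

Call a cloud \emph{$b$-regular} if $\Omega$ has a partition into sets $V_i\subset B(x_i,b)$ with $\mu(V_i)=1/n$. By \cite[Theorems 1.1 and 1.2]{gts}, if a law has density $1+O(r\log n)$ with respect to $\mu$, then $n$ independent points from it are $b$-regular with $b\prec r$. In particular, for all $R$ simultaneously, $X$ and $RY$ admit a matching whose edges all have length $\prec r$.

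\section{The objective as a function of the pose}\label{sec:landscape}

Write $\gamma=\gamma_{sI}$ and $G(x)=8(xx^T+sI)$. Then $\gamma(x,y)\asymp|x-y|^2$ and
\begin{equation}\label{eq:grad}
\nabla_x\gamma(x,y)=2G(x)(x-y)+O(|x-y|^2).
\end{equation}
Let $\mathcal L$ be the Neumann operator on $L^2(\mu)$ of the form $\cE(g,\psi)=\int\nabla g\cdot G^{-1}\nabla\psi\,d\mu$. It commutes with $O(d)$. Its heat kernel satisfies the classical bounds \cite{eidelman}
\begin{equation}\label{eq:heat}
|\nabla_x^j\nabla_y^kp_t(x,y)|\le Ct^{-(d+j+k)/2}e^{-c|x-y|^2/t},\qquad t\le1,
\end{equation}
and $p_t-1$ and its derivatives decay exponentially as $t\to\infty$. For $\rho\le1$ put $K_\rho=\int_{\rho^2}^\infty(p_t-1)\,dt$. Then $|K_\rho|\le C\rho^{2-d}\log(2/\rho)$, and
\begin{gather}
|\nabla_x^j\nabla_y^kK_\rho(x,y)|\le C(\rho+|x-y|)^{2-d-j-k}\qquad(1\le j+k\le3),\label{eq:green}\\
\cE(K_\rho(x,\cdot),\psi)=e^{-\rho^2\mathcal L}\psi(x)-\mu(\psi),\qquad \|e^{-\rho^2\mathcal L}\psi-\psi\|_\infty\le C\rho\Lip\psi .\label{eq:reproduce}
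\end{gather}
Set $K=K_r$ and $\|\omega\|_K^2=\iint K\,d\omega\,d\omega$, identifying a function $g$ with the measure $g\mu$. We will compare
\[
\cT(X,Y)=\min_\sigma\sum_i\gamma(x_i,y_{\sigma i})\qquad\text{and}\qquad\cQ(X,Y)=n\|\mu_X-\mu_Y\|_K^2 .
\]

\subsection{Optimal matchings have short edges}

The first estimate is deterministic, and is in the spirit of \cite{gho}.

\begin{prop}\label{prop:short}
If $X$ and $Y$ are $b$-regular clouds in $\Omega$, with $b\le1/2$, then every edge of an optimal matching for $\cT(X,Y)$ has length at most $Cb\log(1/b)$.
\end{prop}

\begin{proof}
We may assume that $b$ is small and that the optimal matching is the identity. Put $z_i=x_i-y_i$. By duality there are numbers $\varphi_j$ such that
\[
\psi(x)=\min_j\big(\gamma(x,y_j)-\varphi_j\big)
\]
attains its minimum at $j=i$ when $x=x_i$. Let $\ell$ be the largest value of $|x-y_j|$ over all $x\in\Omega$ and all minimizing $j$. Then $|z_i|\le\ell$ and $\Lip\psi\le C\ell$, and $\psi-C|x|^2$ is concave. We may assume that $\ell/b$ exceeds a large constant. For $\rho\ge\ell$ define
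\[
E(\rho)^2=\sup_x\ \frac1{n\rho^d}\sum_{x_i\in B(x,\rho)}|z_i|^2\le C\ell^2 .
\]

\emph{Step 1: a long edge forces energy.} Take a pair $(x,y_j)$ at distance $\ell$ as above, and cut the segment between them into $M_1$ equal parts. Suppose that within $\ell/M_1$ of each division point there is some $x_i$ with $|z_i|<\ell/M_1$. Shifting partners along this chain gives, by cyclical monotonicity, $\gamma(x,y_j)\le C\ell^2/M_1$. This is false for a large constant $M_1$. So in one of these balls every $x_i$ has $|z_i|\ge\ell/M_1$, and by regularity the ball contains at least $cn\ell^d$ points. Therefore
\begin{equation}\label{eq:spike}
\ell^{d+2}\le C\rho^dE(\rho)^2\qquad(\rho\ge\ell).
\end{equation}
The total cost is at most $Cnb^2$, so $\ell$ is small.

\emph{Step 2: the gradient of $\psi$.} The vector $q_i=\nabla_x\gamma(x_i,y_i)$ is a supergradient of $\psi$ at $x_i$. Let $q=q_i$ on $V_i$. For every ball $B$ of radius $\rho\in[\ell,1]$ we claim that
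\begin{equation}\label{eq:bv}
\int_B|\nabla\psi-q|\,d\mu\le Cb\rho^d,\qquad\int_B|\nabla\psi|^2d\mu\le C\rho^d\big(E(\rho)^2+b\ell\big).
\end{equation}
The supergradients of a concave function $F$ on $B(x,b)$ differ by at most $Cb^{1-d}|\Delta F|(B(x,4b))$. Indeed, after an affine function is subtracted they are bounded by $C$ times the mean of $|\nabla F|$ on $B(x,4b)$, and Poincar\'e's inequality applies; compare \cite{cdm}. Take $F=\psi-C|x-x_0|^2$, with $x_0$ the center of $B$. It is $C\rho$-Lipschitz on the convex set $\Omega\cap5B$, so $|\Delta F|$ has mass at most $C\rho^d$ there. Integrating in $x$ proves the first bound at distance more than $4b$ from $\partial\Omega$. The remaining layer has volume $O(b\rho^{d-1})$, and $|\nabla\psi-q|\le C\ell$ everywhere. This completes the first bound and also gives the second.

\emph{Step 3: the smoothed potential.} Let $u=e^{-\rho^2\mathcal L}\psi$. By \eqref{eq:reproduce}, a partial derivative of $u$ at $x_0$ equals $\cE(g,\psi)$, where $g$ is the corresponding derivative of $K_\rho(x_0,\cdot)$ in $x_0$. The bounds \eqref{eq:green} for $|\nabla g|$ and $|\nabla^2g|$ vary by a bounded factor over distance $\rho$, and have integrals $O(\log(1/b))$ and $O(1/\rho)$. By \eqref{eq:bv}, regularity, \eqref{eq:grad} and Taylor's formula,
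\begin{align*}
\cE(g,\psi)&=\frac1n\sum_i\nabla g(x_i)\cdot G(x_i)^{-1}q_i+O(b\log(1/b))\\
&=\frac2n\sum_i\big(g(x_i)-g(y_i)\big)+O\big(b\log(1/b)+E(\rho)^2/\rho\big).
\end{align*}
Both $\mu_X(g)$ and $\mu_Y(g)$ are within $Cb\log(1/b)$ of $\mu(g)$. Hence
\begin{equation}\label{eq:gradu}
\Lip u\le C\big(b\log(1/b)+E(\rho)\,\ell/\rho\big).
\end{equation}

\emph{Step 4: an energy inequality.} Let $\rho'=M_2\rho$, $E'=E(\rho')$ and $v=\psi-u$. By \eqref{eq:heat}, $\Lip v\le C\ell$ and $|v|\le C\rho\ell$. Writing differences of $\psi$ as integrals along segments, \eqref{eq:heat} and \eqref{eq:bv} also give
\[
\int_Bv^2d\mu\le C\rho^2\rho'^d(E'^2+b\ell)
\]
on balls $B$ of radius $4\rho'$. Since $\psi(y_i)\le-\varphi_i$, we have $\gamma(x_i,y_i)\le\psi(x_i)-\psi(y_i)$. Let $0\le\chi\le1$ be a cutoff equal to one on a ball of radius $\rho'$, supported on the doubled ball, with $\Lip\chi\le1/\rho'$. Then
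\begin{align*}
\chi(x_i)\gamma(x_i,y_i)\le{}&\chi(x_i)\big(u(x_i)-u(y_i)\big)+\big((\chi v)(x_i)-(\chi v)(y_i)\big)\\
&+\big(\chi(y_i)-\chi(x_i)\big)v(y_i).
\end{align*}
Sum over $i$. Use regularity and $\Lip(\chi v)\le C\ell$ for the second term, and Cauchy-Schwarz and regularity for the others. This gives
\[
E'^2\le C\big(E'\Lip u+b\ell+M_2^{-1}E'(E'+\sqrt{b\ell})\big).
\]
Fix $M_2$ large, so that $E'\le C(\Lip u+\sqrt{b\ell})$. Since $E(\rho)\le M_2^{d/2}E'$, taking $\rho/\ell$ to be a large constant lets us absorb the last term of \eqref{eq:gradu}. With \eqref{eq:spike} we get $\ell\le CE'\le C(b\log(1/b)+\sqrt{b\ell})$, which proves the claim.
\end{proof}

\subsection{Linearization of the matching cost}

Centering translates one cloud relative to the other, and we need a device to absorb this. For $h\in\mR^d$, solving a Neumann problem gives a decomposition
\[
-h=v_h+G^{-1}\nabla g_h ,
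\]
where the field $v_h$ is tangent to $\partial\Omega$ and divergence free with respect to $\mu$. Both $v_h$ and $g_h$ are smooth, and linear in $h$. The time-one flow $\phi_h$ of $v_h$ preserves $\mu$, and $\phi_h(x)=x+v_h(x)+O(|h|^2)$.

\begin{prop}\label{prop:linear}
There is a deterministic function $m$ on $O(d)$, with $\Lip m\prec nr^2\delta$, such that
\[
\cT(\phi_hX,RY)=\cQ(X,RY)+m(R)+O_\prec(\eta)
\]
simultaneously for all $R\in O(d)$ and $|h|\le n^{-1/2}\log n$.
\end{prop}

\begin{proof}
Let $X$ and $Y$ be independent samples from any two laws $\alpha,\beta$ with densities $1+O(r\log n)$ with respect to $\mu$. Put $U(x)=\int K(x,\cdot)\,d(\mu_X-\mu_Y)$. Regularity and \eqref{eq:green} give $\Lip U\prec r$.

\emph{Step 1: the influence of one point.} Let $\cF$ be generated by the points of $X$ and $Y$ with indices in two fixed sets. Let $\mathcal S$ be the set of the $k\ge1$ remaining indices of $X$. For $i\in\mathcal S$ put $u(x)=\E[\cT\mid\cF,x_i=x]$. We claim that
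\begin{equation}\label{eq:influence}
\Lip u\prec r,\qquad\big\|u-\mu(u)-2\E[U\mid\cF]\big\|_{L^2(\mu)}\prec r^2\sqrt{n/k}.
\end{equation}
A $b$-regular cloud remains $4b$-regular when one point is moved anywhere in $\Omega$: shift the cells along a chain of points with steps at most $3b$. Almost everywhere the optimal $\sigma$ is unique and $\nabla_{x_j}\cT=q_j:=\nabla_x\gamma(x_j,y_{\sigma j})$. The first bound therefore follows from Proposition~\ref{prop:short}.

For $x_0\in\Omega$ let $g=K(x_0,\cdot)$ and $w_j(x_0)=\nabla g(x_j)\cdot G(x_j)^{-1}q_j$. By \eqref{eq:reproduce}, the bound $\int|\nabla g|\,d\mu\le C$, and exchangeability,
\begin{align*}
u(x_0)-\mu(u)&=\int\nabla g\cdot G^{-1}\nabla u\,d\alpha+O_\prec(r^2)\\
&=\E\Big[\frac1k\sum_{j\in\mathcal S}w_j(x_0)\,\Big|\,\cF\Big]+O_\prec(r^2).
\end{align*}
The average over \emph{all} indices is explicit. By Proposition~\ref{prop:short}, \eqref{eq:grad}, \eqref{eq:green} and Taylor's formula,
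\[
\frac1n\sum_jw_j(x_0)-2U(x_0)\prec\frac{r^2}n\sum_j(r+|x_j-x_0|)^{-d}\prec r^2 .
\]
To compare the two averages, condition on $Y$ and on $X$ as an unordered set. This fixes the function $w_j$ attached to each point, while the points indexed by $\mathcal S$ form a uniform $k$-subset. Also $\|w_j\|_{L^2(\mu)}\prec r\cdot r^{1-d/2}=r^2\sqrt n$. The moments of a sum sampled without replacement are at most those with replacement \cite[Theorem 4]{hoeffding}. By Hoeffding's inequality in Hilbert space, the two averages thus differ by $O_\prec(r^2\sqrt{n/k})$ in $L^2(\mu)$. Taking the conditional expectation given $\cF$ proves \eqref{eq:influence}. The same holds for points of $Y$, with $-U$ in place of $U$.

\emph{Step 2: concentration.} Since $|K|/n\prec r^2$, the function $\E[\cQ\mid\cF,x_i=x]$ equals a constant plus $2\E[U(x)\mid\cF]+O_\prec(r^2)$. Now fix $h$ and apply \eqref{eq:influence} to $(\phi_hX,Y)$, with potential $U_h$. The difference
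\[
U_h-U=\frac1n\sum_j\big(K(\cdot,\phi_hx_j)-K(\cdot,x_j)\big)
\]
has mean zero if $\alpha=\mu$, and hence mean $O_\prec(r|h|)$ in general. Its fluctuation is $O_\prec(r|h|)$ by Bernstein's inequality and \eqref{eq:green}. As $|h|\prec r$, both $U_h-U$ and $U_h\circ\phi_h-U$ are $O_\prec(r^2)$.

Reveal the $2n$ points one at a time, and consider the Doob martingale of
\[
D_h=\cT(\phi_hX,Y)-\cQ(X,Y).
\]
The terms involving $U$ cancel. The conditional variances sum to $O_\prec(\sum_kr^4n/k)=O_\prec(\eta^2)$, and the increments have predictable bounds $O_\prec(r)$, where $r\le\eta$. Stop the martingale when these bounds fail. Freedman's inequality \cite{freedman} gives $D_h-\E D_h\prec\eta$.

\emph{Step 3: the mean.} Along a segment of laws from $\beta$ to $\beta'$, the derivative of $\E D_0$ is $n\int\E[D_0\mid y_1=y]\,d(\beta'-\beta)(y)$. By the case $k=n$ above, this is $O_\prec(nr^2)$ times the supremum distance between the densities. Take $\alpha=\mu_\delta$ and $\beta=(1+\delta f_R)\mu$, and define $m(R)=\E D_0$. The bound on $\Lip m$ follows.

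The densities of $x_1$ and $\phi_hx_1$ differ by $O(\delta|h|)$. The same formula for $\cT$, with $\Lip u\prec r$, gives $\E D_h-\E D_0\prec nr\delta|h|\prec\eta$. A net in $(R,h)$ completes the proof.
\end{proof}

\subsection{The landscape}

Let $\xi=\sqrt n(\mu_X-\mu_\delta)$ and $\xi'=\sqrt n(\mu_Y-\mu_\delta)$. The interaction of the two samples is
\[
N(R)=\iint K(x,Ry)\,d\xi(x)\,d\xi'(y).
\]
Let $\Lambda$ be one plus the sum of the norms of $\xi$ and $\xi'$ in the dual of $H^2(\Omega)$. Point masses are bounded in this Hilbert space, so $\Pp(\Lambda>u)\le Ce^{-cu^2}$.

\begin{prop}\label{prop:landscape}
There is a random function $S$ on $O(d)$, with first and second derivatives bounded by $C\Lambda(\Lambda+\delta\sqrt n)$, such that
\begin{equation}\label{eq:psi}
\Psi(R)=n\delta^2\|f-f_R\|_K^2-2N(R)+S(R)+m(R)
\end{equation}
satisfies
\[
n\Phi(PR)=\Psi(R)+8n\|P-\bar P(R)\|^2+O_\prec(\eta)
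\]
simultaneously for all $R$ and all symmetric $P$ with $\|P-\bar P(R)\|\le n^{-1/2}$.
\end{prop}

\begin{proof}
By the assumption on $f$, the quantities $\bar x$, $\bar y$, $\Sigma_X-sI$, $\Sigma_Y-sI$ and $P-sI$ are $O(\Lambda/\sqrt n)$. Let $h=\bar x-R\bar y$. For $x,y\in\Omega$ write $z=x-y$, and evaluate $G$ and $v_h$ at $x$. Up to errors $O_\prec(n^{-1/2}|z|^2+n^{-3/2})$,
\begin{align*}
\gamma_P(x-\bar x,y-R\bar y)&=\gamma(x,y)-2z^TGh+h^TGh,\\
\gamma(\phi_hx,y)&=\gamma(x,y)+2z^TGv_h+v_h^TGv_h,\\
g_h(x)-g_h(y)&=-z^TG(h+v_h).
\end{align*}
Minimize each of the first two left-hand sides over matchings of $X$ with $RY$. Both minimizers have $\sum|z|^2\prec nr^2$, by comparison with a matching with short edges. For them the errors sum to $O_\prec(\eta)$, and so
\begin{align*}
\min_\sigma\sum_i\gamma_P(x_i',Ry_{\sigma i}')={}&\cT(\phi_hX,RY)+2\sum_i\big(g_h(x_i)-g_h(Ry_i)\big)\\
&+\sum_i(h^TGh-v_h^TGv_h)(x_i)+O_\prec(\eta).
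\end{align*}
Insert this in \eqref{eq:identity}, apply Proposition~\ref{prop:linear}, and expand
\[
\cQ(X,RY)=\|\delta\sqrt n(f-f_R)+\xi-R_\#\xi'\|_K^2 .
\]
Let $S$ collect all explicit terms not displayed in the statement. Two of them, $\|\xi\|_K^2$ and $\|\xi'\|_K^2$, do not depend on $R$. Each of the others is a product of two factors that are $O(\Lambda)$ and $O(\Lambda+\delta\sqrt n)$, together with two derivatives in $R$. For the cross term in $\cQ$, we let the derivatives fall on $f$ and use that $K:L^2\to H^2$ is bounded uniformly in $n$.
\end{proof}

\section{Barriers in the landscape}\label{sec:barriers}

For a kernel $T$ on $\Omega^2$ write $N[T]=\iint T\,d\xi\,d\xi'$ and
\[
|T|_*=\sup_x\|T(x,\cdot)\|_{L^2(\mu)}+\sup_y\|T(\cdot,y)\|_{L^2(\mu)}+n^{-1/2}\|T\|_\infty .
\]
Rosenthal's inequality, applied to each sample in turn, gives $\E|N[T]|^p\le C_p|T|_*^p$. Integrating \eqref{eq:heat} in time shows that $|K|_*\le C$ and
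\[
|K(x,Ry)-K(x,R'y)|_*\le C\dist(R,R')^{1/2}.
\]
Kolmogorov's continuity theorem then gives
\begin{equation}\label{eq:holder}
\E\sup_R|N(R)|\le C,\qquad\sup_{\dist(R,R')\le\theta}|N(R)-N(R')|\prec\sqrt\theta\quad(\theta\ge1/n).
\end{equation}

In this section $t=n^{-a}$ with $0<a<1/d$, and $\kappa>0$ is any constant with $\kappa\le a/200$ and $n^{-3\kappa}t\ge r$. We first show that $N$ is nearly Gaussian on windows of size $t$. Operator and Hilbert-Schmidt norms refer to $L^2(\mu)$.

\begin{prop}\label{prop:gauss}
Let $T_1,\dots,T_k$, with $k\le n$, be $n^{O(1)}$-Lipschitz kernels with $\mu$-mean zero in each variable. Suppose that $|T_j|_*\prec1$ and $\|T_j\|_{\rm op}\le C\sqrt t$. Then $(N[T_j])_j$ can be coupled, with error $O_\prec(k^4t^{1/4})$, to a centered Gaussian vector with covariance $\langle T_i,T_j\rangle_{\rm HS}$.
\end{prop}

\begin{proof}
For $T=T_i\pm T_j$ put $V=\int T(\cdot,y)\,d\xi'(y)$. Bernstein's inequality gives $\|V\|_\infty\prec1$, and $\E\|V\|_2^2=\|T\|_{\rm HS}^2+O_\prec(r)$. Talagrand's inequality for empirical processes shows that, with probability at least $1-2e^{-u}$,
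\begin{equation}\label{eq:talagrand}
\big|\|V\|_2-\E\|V\|_2\big|\le C\sqrt u\,\|T\|_{\rm op}+Cu\,n^{-1/4}|T|_*\qquad(u\ge1).
\end{equation}
So $\|V\|_2^2=\|T\|_{\rm HS}^2+O_\prec(\sqrt t)$. By polarization, the covariance of $(N[T_j])_j$ given $Y$ is entrywise within $O_\prec(\sqrt t)$ of the stated one.

Given $Y$, this vector is a sum of independent centered vectors of norm at most $b\prec\sqrt{k/n}$. By Zaitsev's theorem \cite{zaitsev}, such a sum can be coupled to a Gaussian vector of the same covariance so that their distance exceeds $u$ with probability at most $Ck^3\exp(-u/(Ck^3b))$. It remains to correct the covariance, using $\|\Sigma_1^{1/2}-\Sigma_2^{1/2}\|_{\rm op}\le\|\Sigma_1-\Sigma_2\|_{\rm op}^{1/2}$.
\end{proof}

Decompose $L^2(\mu)$ into spherical harmonics. In degree $l\ge1$, the radial eigenvalues of $\mathcal L$ satisfy $\lambda_{lj}\asymp(l+j)^2$ for $j\ge0$, by min-max comparison with the Neumann Laplacian of the ball. Therefore
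\begin{equation}\label{eq:al}
a_l:=\sum_j\lambda_{lj}^{-2}e^{-2r^2\lambda_{lj}}\le Cl^{-3},\qquad a_l\ge cl^{-3}\quad\text{for }l\le1/r.
\end{equation}
Let $H$ be the centered Gaussian field on $SO(d)$ with covariance $\sum_{l\ge1}a_l\chi_l(\theta)$, where $\theta=\dist(R,R')$. Here $\chi_l(\theta)=2\cos l\theta$ for $d=2$, and $\chi_l(\theta)=\sum_{|j|\le l}\cos j\theta$ for $d=3$. For fixed $R_0\in O(d)$, the covariances of the increments of $H$ are the Hilbert-Schmidt products of the increments of $R\mapsto K(x,RR_0y)$. Thus $H$ is the Gaussian model for $N$, and equally for $-N$.

\subsection{The ball}

\begin{prop}\label{prop:ball}
Let $d=3$ and fix $R_0\in O(3)$. With probability at least $1-n^{-c}$ there is $t'\in[n^{-\kappa}t,t]$ such that
\[
N(R_0)-N(R)\ge\sqrt{t'}\qquad\text{whenever }t'/2\le\dist(R,R_0)\le t' .
\]
\end{prop}

\begin{proof}
Apply Proposition~\ref{prop:gauss} to the kernels $t^{-1/2}(K(x,RR_0y)-K(x,R_0y))$, with $R$ in a net of mesh $n^{-2\kappa}t$ in the ball of radius $t$ about $I$. There are $O(n^{6\kappa})$ kernels, and their operator norms are at most $Ct^{-1/2}\sup_l(lt)l^{-2}\le C\sqrt t$. By \eqref{eq:al}, increments of $H$ have variance at most $C\dist(R,R')$, so $H$ also satisfies \eqref{eq:holder}. Hence, with overwhelming probability, $N(R_0)-N(RR_0)$ and $H(R)-H(I)$ differ by $o((n^{-\kappa}t)^{1/2})$ on the whole ball. It suffices to find a shell on which $H-H(I)\ge2\sqrt{t'}$.

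Split $H=\sum_LH_L$ into independent bands $L\le l<2L$, with $L$ dyadic. Write $H_L(R)=\langle\zeta_L,e_L(R)\rangle$, with $\zeta_L$ a standard Gaussian vector. The norm $s_L=|e_L(R)|$ is $O(L^{-1/2})$, and is of this order when $2L\le1/r$. The correlation $\Gamma_L(\theta)$ of the band satisfies
\begin{equation}\label{eq:bump}
1-\Gamma_L(\theta)\le2\min(1,L^2\theta^2),\qquad1-\Gamma_L(\theta)\ge c\quad\text{if }\tfrac12\le L\theta\le1 .
\end{equation}
Let $\Theta$ be a large power of two. Choose $k\asymp\log n$ dyadic numbers $L_j$ with $L_{j+1}=\Theta L_j$ and $t_j:=1/L_j\in[n^{-\kappa}t,t]$. The variables $Z_j=H_{L_j}(I)/s_{L_j}$ are independent standard normals, and regression gives
\[
H(R)=\sum_jZ_js_{L_j}\Gamma_{L_j}(\dist(R,I))+\tilde H(R),
\]
with $\tilde H$ independent of them. A very negative $Z_j$ digs a well of radius $t_j$. We show that for some $j$ the other terms do not fill it.

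Let $\omega_j=t_j^{-1/2}\sup_{\dist(R,I)\le t_j}|\tilde H(R)-\tilde H(I)|$. The field $\tilde H$ is obtained from $H$ by an orthogonal projection of each $\zeta_L$. Dudley's bound therefore gives $\E\omega_j\le C_0$, with $C_0$ independent of $\Theta$. Moreover, $\omega_j$ is a seminorm of $\zeta=(\zeta_L)$, and by \eqref{eq:bump},
\[
\omega_j\le C\sum_L\min(L/L_j,L_j/L)^{1/2}|\zeta_L| .
\]
So $\sum_j\omega_j$ is $C\sqrt k$-Lipschitz in $\zeta$. By Gaussian concentration it is at most $2C_0k$, except with probability $e^{-ck}$. In that case at least half of the indices have $\omega_j\le4C_0$.

By \eqref{eq:bump} there is $M$, independent of $\Theta$, with the following property. If $Z_j\le-M$, then the $j$th term contributes at least $(4C_0+3)\sqrt{t_j}$ to $H-H(I)$ on the shell of radii $t_j/2$ and $t_j$. Let $p=\Pp(Z_1\le-M)$. By independence, except with probability $Ce^{-ck}$, at least $pk/4$ indices satisfy both $\omega_j\le4C_0$ and $Z_j\le-M$, and also $\sum_j|Z_j|\le2k$.

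The terms $i\ne j$ contribute at most $\nu_j\sqrt{t_j}$ in absolute value, where $\nu_j=C\sum_{i\ne j}\Theta^{-|i-j|/2}|Z_i|$. We have $\sum_j\nu_j\le C\Theta^{-1/2}k<pk/4$ if $\Theta$ is large. So one of the above indices has $\nu_j<1$, and we take $t'=t_j$.
\end{proof}

\subsection{The disc}

Each component of $O(2)$ is a circle. For an arc $\mathcal I$, let $\partial_{\mathcal I}F$ be the increment of $F$ along $\mathcal I$ divided by the length of $\mathcal I$.

\begin{prop}\label{prop:disc}
Let $d=2$ and $\tau=n^{-\kappa}t$. Then $\Lip\Psi\prec1$, and there is $c_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] With overwhelming probability, every arc $\mathcal I$ of length $t$ contains arcs $\mathcal I^\pm$ of length $\tau$ with $\pm(\partial_{\mathcal I^\pm}\Psi-\partial_{\mathcal I}\Psi)\ge2c_0\log n$.
\item[(b)] With overwhelming probability, $|\partial_{\mathcal I}\Psi-\partial_{\mathcal I'}\Psi|\le(\log n)^{2/3}$ for all adjacent arcs of length $t$.
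\item[(c)] If $n\delta^2=o(\log n)$, then each fixed arc of length $t$ has $|\partial_{\mathcal I}\Psi|\le c_0\log n$ with probability at least $1-n^{-c}$.
\end{enumerate}
\end{prop}

\begin{proof}
Parametrize a component as $R_\theta$. For a signed measure $\nu$ of total variation at most $2$, we have $\int N'\,d\nu=N[T_\nu]$, where $T_\nu=\int\partial_\theta K(x,R_\theta y)\,d\nu(\theta)$. By \eqref{eq:green}, $|T_\nu|_*\le C\sqrt{\log n}$, so $\Lip N\prec1$. By Propositions~\ref{prop:linear} and~\ref{prop:landscape}, the slope of $\Psi+2N$ is $O(\Lambda^2+n\delta^2)$, and with overwhelming probability it varies by $o(1)$ over distance $2t$. This gives $\Lip\Psi\prec1$ and reduces (a)--(c) to statements about $N$.

For (c), take $\nu$ uniform on $\mathcal I$. Then $\|T_\nu\|_{\rm op}\le C$, and \eqref{eq:talagrand} gives $\|V\|_2\le C\sqrt{\log n}$ with probability at least $1-2/n$. Bernstein's inequality given $Y$ now shows that $|\partial_{\mathcal I}N|\le\frac14c_0\log n$ except with probability $n^{-c}$. The tail bound for $\Lambda$ handles the other terms.

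For (a) and (b) it suffices, by a net, to treat fixed arcs. If $\nu$ has total mass zero and lives on an arc of length $2t$, then $|\hat\nu(l)|\le Clt$, so $\|T_\nu\|_{\rm op}\le Ct$. We will use at most $n^\kappa$ such measures. Proposition~\ref{prop:gauss} then lets us replace $N$ by $H$ with error $o(1)$. By \eqref{eq:al} and the Fourier series of the logarithm,
\begin{align}
\operatorname{Var}\int H'\,d\nu&=2\sum_{l\ge1}l^2a_l|\hat\nu(l)|^2\le C\sum_{l\ge1}\frac{|\hat\nu(l)|^2}l\nonumber\\
&\le C+C\iint\log\frac{2t}{|\theta-\theta'|}\,d|\nu|\,d|\nu| .\label{eq:logenergy}
\end{align}
The variance in (b) is therefore bounded, and (b) follows.

For (a), cut $\mathcal I$ into $2M$ equal pieces, with $M=\lceil\log n\rceil$, and keep every second piece. In each kept piece place $2^k$ arcs of length $\tau$ at the offsets $\tau\sum_{j=1}^k\epsilon_j4^j$, where $\epsilon\in\{0,1\}^k$. They fit for some $k\asymp\log n$. If the highest digit in which two arcs differ is $j$, their offsets differ by some $\Delta\asymp4^j\tau$. By \eqref{eq:al}, the difference of their slopes then has variance at least
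\[
c\sum_{l\le1/\tau}\frac{1-\cos l\Delta}l\ge cj .
\]
By the Sudakov-Fernique inequality, the expected largest slope in a piece is at least a constant times the expected maximum of a binary Gaussian branching random walk of depth $k$. Following the larger child at each step shows that this is at least $ck$.

Average the largest slopes of the $M$ pieces and subtract $\partial_{\mathcal I}H$. The result has mean at least $ck$, and it is a maximum of variables $\int H'\,d\nu$. By \eqref{eq:logenergy} and the separation of the pieces, each has variance at most $C(1+M^{-1}\log n)\le C$. By Gaussian concentration, the result exceeds $ck/2$ except with probability $e^{-c(\log n)^2}$. This gives one of the arcs $\mathcal I^\pm$, and the symmetry $H\mapsto-H$ gives the other.
\end{proof}

\section{Local search compared with the global optimum}\label{sec:main}

\subsection{How a run moves}

Put $r_0=r$ for a rotation start and $r_0=n^{-1/4}$ for a permutation start.

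\begin{prop}\label{prop:runs}
\begin{enumerate}
\item[(a)] Simultaneously for all runs and all $k$ with $P_k\succeq sI/2$, we have $P_j\succeq sI/2$ and $\dist(R_j,R_{j+1})\prec r$ for $j\ge k$. Moreover, $\Psi(R_{j'})\le\Psi(R_j)+O_\prec(\eta)$ for $k<j<j'$.
\item[(b)] $\Psi(\hat R)\le\min\Psi+O_\prec(\eta)$.
\item[(c)] For either start and any small $\kappa>0$ there is a random $\tilde R\in O(d)$ with two properties. With probability at least $1-n^{-c}$, we have $P_1\succeq sI/2$, and $R_0,R_1,R_2$ lie within $n^{2\kappa}r_0$ of $\tilde R$. Every set $\cB\subset O(d)$ determined by the data satisfies
\[
\Pp(\tilde R\in\cB)\le(\log n)^C\,\E\operatorname{Haar}(\cB)+1/n .
\]
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $e_j=\frac1n\sum_i|x_i'-R_jy_{\sigma_{j+1}i}'|^2$. By Cauchy-Schwarz,
\begin{equation}\label{eq:step}
A_{j+1}R_j^T=sI+O(\sqrt{e_j}+\Lambda/\sqrt n).
\end{equation}
If $P_j\succeq sI/2$, comparison with a matching with short edges gives $e_j\prec r^2$. Then \eqref{eq:step} gives $\dist(R_j,R_{j+1})\prec r$ and $P_{j+1}\succeq sI/2$, and we may induct. The mean square residual of $\sigma_{j+1}$ at its own pose is at most $e_j$, so \eqref{eq:sym} gives $P_{j+1}-\bar P(R_{j+1})\prec r^2$. Since $nr^4=\eta^2\le\eta$, Proposition~\ref{prop:landscape} yields $n\Phi(A_{j+1})=\Psi(R_{j+1})+O_\prec(\eta)$. Now use \eqref{eq:descent}.

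(b) We have $J(\hat\sigma)\prec r^2$. Apply \eqref{eq:identity} with $A=A(\hat\sigma)=P\hat R$. It shows first that $P\succeq sI/2$, and then that the mean square residual is $\prec r^2$. As in (a), $n\min\Phi=\Psi(\hat R)+O_\prec(\eta)$. Compare this with $n\Phi(\bar P(R)R)=\Psi(R)+O_\prec(\eta)$.

(c) For a rotation start take $\tilde R=R_0$ and use (a). For a permutation start, generate $\sigma_0$ from a uniform $\sigma$ by swapping the values at $2j-1$ and $2j$ with probability $1/2$, independently over $j$. Given the data and $\sigma$, the matrix $\sqrt nA_0$ is a constant plus
\[
\frac1{2\sqrt n}\sum_j\pm(x_{2j}-x_{2j-1})(y_{\sigma(2j)}-y_{\sigma(2j-1)})^T .
\]
With overwhelming probability its conditional covariance is at least $s^2I/4$. Zaitsev's theorem gives a matrix $W=\sqrt nA_0+O_\prec(n^{-1/2})$ that is conditionally Gaussian, with bounded density on this event. Unconditionally the pairs $(x_i,y_{\sigma_0i})$ are independent, so $\|W\|\le\log n$ with overwhelming probability.

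Let $\tilde R$ be the pose of $W$. Lebesgue measure on matrices is invariant under $O(d)$, which gives the bound on $\Pp(\tilde R\in\cB)$. The bounded density also shows that the singular values of $W$ exceed $2n^{-\kappa}$, except with probability $n^{-c}$. Then $P_0\succeq n^{-1/2-\kappa}I$ and $\dist(R_0,\tilde R)\prec n^{\kappa-1/2}$.

We claim that, except with probability $n^{-c}$,
\begin{equation}\label{eq:first}
\min_\sigma\frac1n\sum_i\gamma_{P_0}(x_i',R_0y_{\sigma i}')\le n^{\kappa-1}.
\end{equation}
This gives $e_0\le n^{2\kappa-1/2}$, and then \eqref{eq:step} and (a) finish the proof.

For $d=2$, a matching with short edges proves \eqref{eq:first}. For $d=3$, sort both clouds by radius and cut them into corresponding blocks of between $\sqrt n$ and $2\sqrt n$ points. The two radial laws agree, so the Dvoretzky-Kiefer-Wolfowitz inequality gives $|x|^3-|y|^3\prec n^{-1/2}$ for points in corresponding blocks. Hence $|x|^2-|y|^2\prec n^{-1/2}/|x|$. This also bounds $(|x|-|y|)^2$, and $\E|x|^{-2}\le C$.

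Given the radii, the directions are independent, with laws within $C\delta$ of the uniform law on the sphere in the Wasserstein distance $W_2$. For $k$ independent uniform points on the sphere, the expected squared $W_2$ distance to the uniform law is $O(k^{-1}\log k)$ \cite{ast}. Match the directions in each pair of blocks optimally. The triangle inequality through the uniform law bounds their mean square distance, for all $R_0$ at once, by a variable of mean $O(n^{-1/2}\log n)$. Since $P_0,\bar x,\bar y\prec n^{-1/2}$, Markov's inequality gives \eqref{eq:first}.
\end{proof}

\subsection{Local search freezes}

\begin{thm}\label{thm:freeze}
Let the data be as in Section~\ref{sec:problem} and fix $\epsilon>0$. If $d=2$, assume $n\delta^2=o(\log n)$. If $d=3$, assume $\delta\le n^{-5/12-\epsilon}$ for a rotation start and $\delta\le n^{-7/16-\epsilon}$ for a permutation start. Then there is $c>0$ such that, for large $n$ and with probability at least $1-n^{-c}$, local search \eqref{eq:search} satisfies
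\[
\sup_{k\ge0}\dist(R_k,R_0)\le
\begin{cases}n^{-1/d+\epsilon}&\text{for a rotation start,}\\ n^{-1/4+\epsilon}&\text{for a permutation start.}\end{cases}
\]
In particular, the final pose converges in law to Haar measure on $O(d)$, whatever $R_*$ is.
\end{thm}

\begin{proof}
We may assume that $\epsilon$ is small. Put $t=n^{\epsilon/2}r_0$, and take $\kappa\le\epsilon/10$ as in Section~\ref{sec:barriers}. Let $\tilde R$ be as in Proposition~\ref{prop:runs}(c). Except with probability $n^{-c}$, the poses $R_0,R_1,R_2$ are within $n^{-2\kappa}t$ of $\tilde R$, and Proposition~\ref{prop:runs}(a) applies with $k=1$.

Let $d=3$, and let $\cB$ be the set of centers at which the conclusion of Proposition~\ref{prop:ball} fails. By Fubini's theorem $\E\operatorname{Haar}(\cB)\le n^{-c}$, so we may assume $\tilde R\notin\cB$. Let $t'$ be the corresponding radius. For both starts, the assumption on $\delta$ says that $n\delta^2\le n^{-2\epsilon}r_0^{-1/2}$. The function $\Psi+2N$ has Lipschitz constant $\prec1+n\delta^2$, so it varies by $o(\sqrt{t'})$ within distance $t'$ of $\tilde R$. By \eqref{eq:holder}, $N(R_2)-N(\tilde R)=o(\sqrt{t'})$. Consequently,
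\[
\Psi(R)\ge\Psi(R_2)+\sqrt{t'}\qquad\text{whenever }t'/2\le\dist(R,\tilde R)\le t' .
\]
Now $t'\ge n^{2\kappa}r$ and $\eta=\sqrt r$. By Proposition~\ref{prop:runs}(a), no later iterate lies in this shell, and no step is long enough to jump over it. So the run stays within $t$ of $\tilde R$.

Let $d=2$, and call an arc $\mathcal I$ of length $t$ \emph{level} if $|\partial_{\mathcal I}\Psi|\le c_0\log n$. We claim that, with overwhelming probability, no run with $P_1\succeq sI/2$ traverses a level arc after time $2$. By Proposition~\ref{prop:disc}(a), in either direction of travel the arc contains a stretch of length $\tau$ on which $\Psi$ rises by more than $\tau$. A traversing run would pass within $O_\prec(r)$ of its lower end, and later within $O_\prec(r)$ of its upper end. Since $\Lip\Psi\prec1$, $\eta=r$ and $\tau\ge n^{2\kappa}r$, this contradicts Proposition~\ref{prop:runs}(a).

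Let $\cB$ be the set of centers for which one of the two arcs at distances between $t$ and $2t$ is not level. By Propositions~\ref{prop:disc}(c) and~\ref{prop:runs}(c), $\tilde R\notin\cB$ except with probability $n^{-c}$. The run then stays within $2t$ of $\tilde R$.

Finally, for a permutation start $\sqrt nA_0$ converges in law to a matrix of independent $\mathcal N(0,s^2)$ entries. Its pose is Haar distributed.
\end{proof}

\subsection{The number of restarts}

\begin{thm}\label{thm:restarts}
Let the data be as in Section~\ref{sec:problem} and fix $\epsilon>0$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:freeze} there is $c>0$ such that, with probability tending to one, none of $n^c$ random restarts reaches $\hat\sigma$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:freeze} for a rotation start, local search has at least $n^{(d-1)/2-\epsilon}$ fixed points, with probability tending to one.
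\item[(c)] Let $d=2$. With overwhelming probability, every $R_0$ from which a run with $A_0=sR_0$ reaches $\hat\sigma$ satisfies $\dist(R_0,\hat R)\le n^{-1/2+\epsilon}$. Hence $n^{1/2-2\epsilon}$ rotation starts all miss $\hat\sigma$ with probability tending to one.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $\epsilon$ is small.

(a) Outside an event of probability $n^{-c}$, a run that reaches $\hat\sigma$ has $\tilde R$ within $2n^\epsilon r_0$ of $\hat R$. By Proposition~\ref{prop:runs}(c), this also has polynomially small probability. Take a union bound over the restarts.

(b) Apply Theorem~\ref{thm:freeze} with $\epsilon/4$. With probability tending to one, the balls of radius $n^{-1/d+\epsilon/4}$ about the poses of the fixed points cover half of $O(d)$. This group has dimension $d(d-1)/2$.

(c) Put $t=n^{\epsilon/2}r$, and consider the two arcs of length $t$ that meet at $\hat R$. By Proposition~\ref{prop:runs}(b), the mean slope of $\Psi$ is at most $o(1)$ on the left arc and at least $-o(1)$ on the right arc. By Proposition~\ref{prop:disc}(b), both arcs are level, so neither can be traversed after time $2$. By \eqref{eq:descent}, a run that reaches $\hat\sigma$ stays there. Such a run therefore has $\dist(R_2,\hat R)\le t$, and $\dist(R_0,R_2)\prec r$.
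\end{proof}

\subsection{The global optimum finds the orientation}

\begin{thm}\label{thm:global}
Let the data be as in Section~\ref{sec:problem}. Then
\[
\delta\sqrt n\;\dist\big(\hat R,\Sym(f)R_*\big)
\]
is bounded in probability. If $f$ is chiral and $\delta\sqrt n\to\infty$, then $\Pp(\det\hat R=\det R_*)\to1$. If the assumptions of Theorem~\ref{thm:freeze} also hold, then the final pose of a local search has the correct determinant with probability tending to $1/2$.
\end{thm}

\begin{proof}
Let $Q\in\Sym(f)$ be closest to $\hat R$, at distance $\Delta$. The map $R\mapsto f_R$ induces an injective immersion of the compact manifold $O(d)/\Sym(f)$, and $\|\cdot\|_K$ dominates the fixed Hilbert norm defined by $K_1$ on functions of mean zero. Hence $\|f-f_{\hat R}\|_K\ge c\Delta$.

Insert \eqref{eq:psi} in the inequality $\Psi(\hat R)\le\Psi(Q)+O_\prec(\eta)$ of Proposition~\ref{prop:runs}(b). Since $\Lip m\prec\eta\delta\sqrt n$, with overwhelming probability
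\[
c\,n\delta^2\Delta^2\le1+4\sup|N|+C\Lambda^2+C\Lambda\,\delta\sqrt n\,\Delta .
\]
Both $\sup|N|$ and $\Lambda$ are bounded in probability, and so is $\delta\sqrt n\,\Delta$. The remaining claims follow from this and Theorem~\ref{thm:freeze}.
\end{proof}

The scale $n^{-1/2}$ cannot be improved by any method. If $\delta\sqrt n\to0$, then the $\chi^2$-divergence of the data from $\mu^{\otimes2n}$ is $(1+\delta^2\mu(f^2))^{2n}-1\to0$, for every $R_*$.

\section{Discussion}

For nearly round objects, the global optimum detects the orientation at the smallest order of contrast that statistics permits. In the frozen regime, local search only polishes the orientation it was given. Restarting it and keeping the best result amounts to sampling orientations blindly. This can locate the orientation coarsely, but reaching the optimum takes a number of runs that grows polynomially with $n$.

We have not proved that the thresholds in Theorem~\ref{thm:freeze} are sharp. The exponent $5/12$ is where the slope $n\delta^2$ of the signal meets the slope $r^{-1/2}$ of the noise at the scale of neighbouring points, and we expect it to be the true threshold. The counts in Theorem~\ref{thm:restarts} are lower bounds, since our method does not see barriers below that scale. Entropic regularization, starts designed from the data, unbounded supports and clouds of different dimensions are not covered.

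\end{document}
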